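# NEURAL NET APPROXIMATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dimension-independent rates of neural net approximation and estimation are determined for procedures that run in polynomial time. The functions considered have bounded variation with respect to half-spaces on a cube, and they may be evaluated at any points. With unlimited computation, a description of length $P$ gives error $P^{-1/2}$, and $N$ noisy values give mean squared error $N^{-1/2}$, apart from logarithms and polynomial factors in the dimension. In polynomial time the rates are $P^{-1/4}$ and $N^{-1/3}$. The upper bounds are unconditional. The matching lower bounds assume the standard hardness conjecture for tensor principal component analysis. They hold for every architecture, for adaptively chosen inputs, and for the smaller class of functions with bounded spectral norm. The main step is to construct a short sum of rank-one tensors that cannot be efficiently distinguished from a tensor with a full Gaussian component.

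## INTRODUCTION

Barron [1,2] showed that a function of $d$ variables, with variation at most one with respect to half-spaces, is within $L_2$ distance $T^{-1/2}$ of a network with $T$ units. Functions with bounded spectral norm are a special case. For these he obtained estimators with mean squared error $N^{-1/2}$, times a polynomial in $d$ and a logarithm [3]. The exact approximation exponent for the variation class is now known to be $1/2+1/(2d)$ [4,5], so $1/2$ is the right exponent in high dimensions. These results show that a small network exists and that a modest sample locates it. They do not provide a feasible way to find it.

Here we ask which rates survive when the computing time is polynomial in $d$ and in the reciprocal of the error $\epsilon$. The answer is as follows, with polynomial factors in $d$ and factors $\epsilon^{o(1)}$ omitted.

| Resource for $L_2$ error $\epsilon$ | Unlimited time | Polynomial time |
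|---|---|---|
| Size of the approximation | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Exact function values | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Noisy function values | $\epsilon^{-4}$ | $\epsilon^{-6}$ |

The entries for unlimited time follow from [1,3,6]. Those for polynomial time are shown below to be sufficient and, if tensor principal component analysis is hard, necessary. In particular, no polynomial-time method then constructs networks of $T$ step units with error $d^cT^{-1/4-\eta}$ for any $\eta>0$, although networks with error $T^{-1/2}$ exist.

Earlier hardness results address different questions. Vu [7] treats the fitting of a network of prescribed size to an arbitrary data set. Song, Zadik and Bruna [8] treat random inputs, which the learner cannot choose. For chosen inputs and Gaussian measure, Diakonikolas et al. [9] give algorithms with time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$, and a hardness result for finding the best single unit. The polynomial-time algorithms in [10,11] recover finite networks from exact or very accurate values. They do not cover a function that is only within $T^{-1/2}$ of a $T$ term network. In our lower bounds the target lies exactly in the class, the inputs are chosen freely, and the form of the output is unrestricted.

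The upper bound uses a tensor train [12], which is a deep network of a simple kind. It is built by a sweep through the variables, as in Haberstich, Nouy and Perrin [13] and in the learner for quantum states of Bakshi et al. [14]. Projections are estimated by the iteration of Wasilkowski and Woźniakowski [15]. Our contribution to this part is an analysis that loses nothing in the exponent.

For the lower bound we follow [1] in showing that too good an approximation would solve a statistical problem that cannot be solved. Here the problem is the efficient detection of a weak rank-one tensor in noise [16–18]. Wein [19] proved that low-degree polynomials cannot decompose random tensors of order $k$ and side $p$ when the rank is well above $p^{k/2}$. Theorem 2 gives, by a reduction, an indistinguishability statement near this rank. The amplification in its proof adapts an idea of Nagda and Raghavendra [20] for planted cliques. The new step is a gradual exchange of Gaussian noise for rank-one terms, in which the noise that remains conceals each exchange.

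## STATEMENT OF THE BOUNDS

Let $\mu$ be the uniform distribution on $B=[-1,1]^d$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. The variation $V_f$ is the infimum of those $V$ for which $f$ is a uniform limit on $B$ of linear combinations of indicators of half-spaces, with absolute coefficient sum at most $V$. The spectral norm $C_f$ is the infimum of $\int|\omega|_1\,d|\nu|$ over finite complex measures with $f(x)=\int e^{i\omega\cdot x}d\nu(\omega)$ on $B$. Put

$$BV_d=\{f:V_f\le1\},\qquad \Gamma_d=\{f:f(0)=0,\ C_f\le1/2\}.$$

Functions in $BV_d$ are bounded by one. Also $\Gamma_d\subset BV_d$ by Theorem 2 of [1], whose proof applies equally to measures.

A *procedure* is a randomized algorithm that receives $d$ and $0<\epsilon<1/2$. It chooses points $x\in B$ adaptively and observes $f(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma$ is $0$ or $1$. It then outputs a description of a function $\hat f$. It is *accurate* on a class if $E\|f-\hat f\|^2\le\epsilon^2$ for all $d$, all $\epsilon$ and all $f$ in the class.

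A procedure is *feasible* if, whatever it observes, it stops in $\mathrm{poly}(d,1/\epsilon)$ steps, and $\hat f(x)$ can be computed to any inverse polynomial accuracy in polynomially many steps. A step is an arithmetic operation, square root or comparison on real numbers, or a draw of a uniform or normal variable.

A procedure has *size* at most $P=P(d,\epsilon)$ if its possible outputs form a class of pseudo-dimension at most $P$. This holds for descriptions of $P$ bits. For networks of $T$ step units with arbitrary real weights it holds with $P=O(dT\log(2dT))$. We use the standard fact that such a class, after truncation to $[-1,1]$, has an $\epsilon$-cover in $L_2(\mu)$ of cardinality $\exp(O(P\log(1/\epsilon)))$. See [21] for these facts.

We begin with the construction that leads to the upper bound.

*Reduction to products.* Divide each side of $B$ into $2^\ell$ equal intervals. A cell is indexed by $m\in\{0,\dots,2^\ell-1\}^d$, or by the $L=d\ell$ binary digits $y$ of $m$. Let $\bar x(y)$ be its lowest corner. We identify functions of $y$ with functions on $B$ that are constant on cells.

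Consider a half-space with normal $a$, scaled so that $|a|_\infty=1$. Round $a$ to $2^{-\ell}w$ with $w$ an integer vector. Replacing $a\cdot x$ by $2^{-\ell}w\cdot\bar x$ changes it by at most $3d2^{-\ell}$. Since $a\cdot x$ has density at most $1/2$, the indicator changes on a set of measure at most $3d2^{-\ell}$.

The new indicator tests whether $w\cdot m$ lies in an interval modulo $q=2d4^\ell$. The Fourier coefficients of such an interval are at most $1/(2|t|)$ for $1\le|t|\le q/2$, so their absolute sum is at most $K=2+\ln q$. Each character of $w\cdot m$ is a product over the digits. Hence for $f\in BV_d$ there is a real function

$$g(y)=\sum_s c_s\prod_{j=1}^L\chi_{sj}^{\,y_j},\qquad|\chi_{sj}|=1,\qquad\sum_s|c_s|\le K,\tag{1}$$

with $\|f-g\|\le\delta=2(d2^{-\ell})^{1/2}$. Draw one offset $o$ uniformly from $[0,2^{1-\ell})^d$, and put $\bar f(y)=f(\bar x(y)+o)$. Then $E\|\bar f-g\|^2\le\delta^2$. The procedure observes only $\bar f$.

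*Estimating a projection.* Let $U$ be a space of real functions on $\{0,1\}^j$, of dimension $n\le2r$, with orthonormal basis $\Phi=(\Phi_1,\dots,\Phi_n)$. Identify members of $U$ with their coefficient vectors. Let $|h|\le1$, and let $v$ be the projection of $h$ on $U$.

Given an estimate $v'\in U$, draw $J$ independent points $y^{(i)}$ with probabilities $2^{-j}|\Phi(y)|^2/n$. Observe the values $Y_i$ of $h$ there, with noise, and set

$$v''=v'+\frac1J\sum_{i=1}^J\frac{n\,\Phi(y^{(i)})}{|\Phi(y^{(i)})|^2}\,\bigl(Y_i-v'(y^{(i)})\bigr).$$

The mean of $v''$ is $v$. With $\theta=2r/J$, its total variance is at most

$$\theta(\|h-v'\|^2+\sigma^2)=\theta(\|h-v\|^2+\|v-v'\|^2+\sigma^2).$$

If $\theta\le1/2$, then $t$ rounds started from zero give an estimate $\hat v$ with

$$E\|\hat v-v\|^2\le2\theta(\|h-v\|^2+\sigma^2)+2^{-t}.\tag{2}$$

When $n=0$ we take $\hat v=0$.

*The sweep.* Let $W_0$ be the constants. Given a space $W_{j-1}$ of functions of the first $j-1$ digits, let $U_j$ consist of the functions of $j$ digits whose restrictions to $y_j=0$ and $y_j=1$ both lie in $W_{j-1}$. For $z\in\{0,1\}^{L-j}$, let $\bar f_z=\bar f(\cdot,z)$, and let $v(z)$ be its projection on $U_j$.

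If $j<L$, draw $z_1,\dots,z_r$ independently and uniformly. Estimate each $v(z_i)$ as in (2), and let $W_j$ be the span of the estimates $\hat v_1,\dots,\hat v_r$. If $j=L$, there is only one projection to estimate. Its estimate, projected onto the unit ball, is the output.

Put $e_j^2=E_z\,\mathrm{dist}(\bar f_z,W_j)^2$, so that $e_0=0$. The definition of $U_j$ gives $E_z\|\bar f_z-v(z)\|^2=e_{j-1}^2$. Therefore

$$e_j^2=e_{j-1}^2+E_z\,\mathrm{dist}(v(z),W_j)^2.\tag{3}$$

By (2), the estimation error $\zeta=E\|\hat v_i-v(z_i)\|^2$ is at most $2\theta(Ee_{j-1}^2+\sigma^2)+2^{-t}$.

Split each product in (1) after digit $j$. The projection of $g(\cdot,z)$ on $U_j$ then has the form $A\beta(z)$, where $|\beta(z)|\le1$ and the complex matrix $A$ has Frobenius norm at most $K$. Indeed, take $\beta_s$ to be $(|c_s|/K)^{1/2}$ times the second factor; column $s$ of $A$ then has squared norm at most $K|c_s|$. Thus

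$$\hat v_i=A\beta(z_i)+\xi_i,\qquad E\|\xi_i\|^2\le2\zeta+2\delta^2.$$

Let $D_i$ be the distance from $\hat v_i$ to the span of its predecessors. Let $q_i$ be the corresponding Gram–Schmidt unit vector, or zero if $D_i=0$. Then $D_i=\langle q_i,\hat v_i\rangle\le|A^*q_i|+\|\xi_i\|$, and orthogonality gives

$$\sum_{i=1}^rD_i^2\le2K^2+2\sum_{i=1}^r\|\xi_i\|^2.$$

Given the offset and the earlier stages, the $\hat v_i$ are independent and identically distributed. A further copy $\hat v_0$ therefore satisfies

$$E\,\mathrm{dist}(\hat v_0,W_j)^2\le\min_iED_i^2\le2K^2/r+4\zeta+4\delta^2.$$

By the triangle inequality, the last term of (3) has mean at most $4K^2/r+10\zeta+8\delta^2$. Hence

$$Ee_j^2\le(1+20\theta)Ee_{j-1}^2+4K^2/r+20\theta\sigma^2+10\cdot2^{-t}+8\delta^2.\tag{4}$$

By (2), the same bound holds for $j=L$ when $e_L$ denotes the distance from $\bar f$ to the output.

Take the least $\ell$ for which $\delta^2\le\epsilon^2/(400L)$, and put

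$$r=\lceil400LK^2/\epsilon^2\rceil,\qquad J=\lceil400Lr(1+\sigma^2/\epsilon^2)\rceil,\qquad t=\lceil\log_2(400L/\epsilon^2)\rceil.$$

Iterating (4) gives $Ee_L^2\le62e^{1/10}\epsilon^2/400\le\epsilon^2/4$. The number of observations is at most $LrtJ$, and each of $\ell$, $K$ and $t$ is $O(\log(d/\epsilon))$.

*Computation.* An orthonormal basis of $W_{j-1}$, multiplied by the functions $\sqrt2\,1_{\{y_j=b\}}$, gives one of $U_j$. We store an orthonormal basis of $W_j$ as a matrix $Q_j$ of coefficients in this basis, and we store the output as a vector $Q_L$. Each $Q_j$ has at most $2r^2$ entries and operator norm at most one. Evaluating any of these functions takes at most $L$ matrix products.

To sample from $2^{-j}|\Phi|^2/n$, choose a basis function uniformly. Draw its last digit with probabilities proportional to the squared norms of its two restrictions, and continue with the selected restriction. These norms are Euclidean norms of known coefficient vectors, so the sampling takes polynomial time.

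Finally, round the stored entries to accuracy $\epsilon/(20rL)$. Each $Q_j$ changes by at most $\epsilon/(10L)$ in norm. The output is a composition of these maps, tensored with identities, so it changes by at most $(1+\epsilon/(10L))^L-1\le\epsilon/5$. The root mean squared error for $f$ is at most $2\delta+\epsilon/2+\epsilon/5\le\epsilon$. This proves the following.

**Theorem 1 (Upper bounds in polynomial time).** There is a feasible procedure, accurate on $BV_d$, that uses

$$N=O\bigl(d^4(\epsilon^{-4}+\sigma^2\epsilon^{-6})\log^9(d/\epsilon)\bigr)\tag{5}$$

observations and outputs a description of

$$P=O\bigl(d^3\epsilon^{-4}\log^8(d/\epsilon)\bigr)\tag{6}$$

bits.

The output is computed by a deep network of step and ramp units with $O(Lr^2)$ weights. Step units extract the digits. The product of a digit $b$ with a number $|z|\le H$ is $(z-H(1-b))_+-(-z-H(1-b))_+$.

We turn to the lower bounds. Fix an order $k$, let $p\to\infty$, and put $M=p^k$. Let $G\in(R^p)^{\otimes k}$ have independent standard normal entries. Let $S=u_1\otimes\cdots\otimes u_k$, where the $u_j$ are independent uniform unit vectors, independent of $G$. Write $|\cdot|$ for the Euclidean norm.

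A *test* is a randomized algorithm that accepts or rejects a tensor in time polynomial in $p$. We denote it by its acceptance probability $\phi(Y)$. A quantity is *negligible* if it is eventually smaller than every inverse power of $p$.

**Hypothesis (H).** For every fixed $k\ge3$ and every test of $G$ against $G+p^{k/4-1}S$, the sum of the two error probabilities has positive limit inferior.

The usual conjecture for tensor principal component analysis is stronger, since it asserts hardness at every amplitude $p^{k/4-\gamma}$ with $\gamma>0$. The model is due to Montanari and Richard [16]. The conjecture is supported by sum-of-squares lower bounds [17] and by a reduction from hypergraph planted clique [18]. The version with a symmetric spike of random signs reduces to ours by taking an off-diagonal block and rotating each factor at random.

Fix an integer $m\ge1$, and put

$$a=p^{k/4-3},\qquad R=M/a^2=p^{k/2+6},\qquad b_l=\frac{(-1)^{l-1}}{l}\binom ml\quad(1\le l\le m).$$

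Consider a Poisson process of triples $(v,l,S)$, independent of $G$. Here $M^{-2}\le v\le1$, and the intensity is $R|b_l|\,dv/v$ times the law of $S$. Each triple contributes the term $a\sqrt{lv}\,S$. Let $Z_{\rm odd}$ and $Z_{\rm even}$ be the sums of the terms with $l$ odd and $l$ even. Define

$$A_0=Z_{\rm odd}+G/M,\qquad A_1=Z_{\rm even}+G.\tag{7}$$

**Theorem 2 (Exchange of noise for rank-one terms).** Assume (H), and fix $k\ge13$ and $m\ge1$. For every test $\phi$ and all large $p$,

$$|E\phi(A_0)-E\phi(A_1)|\le p^{k-m}.\tag{8}$$

Apart from a very small remainder, $A_0$ is a sum of about $M^{1/2}p^6\log p$ rank-one terms. In contrast, $A_1$ contains $M$ independent normal variables of unit variance.

The proof rests on a lemma that converts (H) into bounds with arbitrarily small polynomial error.

**Lemma.** Assume (H), and let $\phi$ be a test of order $k\ge3$. Put

$$F(\lambda)=E\phi(G+\lambda S),\qquad\kappa=\frac{E[\phi(G)(|G|^2-M)]}{2M}.$$

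(a) For every fixed $m$ and all large $p$,

$$\Bigl|a^2\kappa-\sum_{l=1}^mb_l\bigl(F(a\sqrt l)-F(0)\bigr)\Bigr|\le p^{-m}.\tag{9}$$

(b) If $F(0)$ is negligible, then so is $F(p^{k/4-2})$.

*Proof of the lemma.* Let the test first apply an independent uniform orthogonal matrix to each factor. This preserves $F$ and $\kappa$ and makes $\phi$ invariant. Then $E\phi(G+\lambda s)=F(\lambda)$ for every unit rank-one tensor $s$.

Write $\phi=\sum_t\phi_t$ for the expansion by Hermite degree. The odd parts vanish, since $\phi$ is even. Invariance under sign changes and permutations in each factor gives $\phi_2(Y)=\kappa(|Y|^2-M)$. Define

$$\mathcal T_\rho\phi(Y)=E\phi\bigl(\rho Y+\sqrt{1-\rho^2}\,G\bigr)=\sum_t\rho^t\phi_t(Y),$$

and put $\lambda=p^{k/4-3/2}$. Note that $E\,\mathcal T_\rho\phi(G+\lambda s)=F(\rho\lambda)$. In this proof $\|\cdot\|_2$ is the Gaussian $L_2$ norm.

For (a), take $c=m$, $\rho=a/\lambda=p^{-3/2}$, and

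$$\psi=\rho^2\phi_2-\sum_{l=1}^mb_l\bigl(\mathcal T_{\rho\sqrt l}\,\phi-\mathcal T_0\phi\bigr).$$

This function has no constant part. For $t\ge1$ the multiplier of $\phi_{2t}$ is

$$\rho^{2t}\sum_{l=0}^m(-1)^l\binom ml l^{t-1},$$

where $0^0=1$. It vanishes for $t\le m$. For $t>m$ and large $p$ its magnitude is at most $2^m(m\rho^2)^{m+1}$.

For (b), take any fixed integer $c\ge1$ and $\psi=\mathcal T_\rho\phi$ with $\rho=p^{-1/2}$. Here $\|\psi\|_2^2\le F(0)$.

In both cases $\|\psi\|_2\le p^{-c-1}$ for large $p$, and the quantity to be bounded is $\Delta=E\psi(G+\lambda s)$. Suppose that $|\Delta|>p^{-c}$ for infinitely many $p$. We construct a test that violates (H) along these values. First, Chebyshev's inequality gives

$$\Pr\{|\psi(G)|\ge p^{-c}/6\}\le36p^{-2}.\tag{10}$$

Next fix $s$, and let $H(G)=\psi(G+\lambda s)$. We have

$$\mathcal T_\rho\phi(G+\lambda s)=\mathcal T_\rho[\phi(\cdot+\rho\lambda s)](G),$$

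and the part of this function of degree above $D$ has norm at most $\rho^D$. All the correlations used in $\psi$ are at most $p^{-1/2}$. So there is a constant $D\ge2$ for which the part $H_D$ of $H$ of degree at most $D$ satisfies $\|H-H_D\|_2\le p^{-c-1}$.

The mean of $H_D$ is $\Delta$, so $\|H_D\|_2>p^{-c}$. Gaussian hypercontractivity [22] gives $EH_D^4\le9^D\|H_D\|_2^4$. By the Paley–Zygmund inequality, $|H_D|\ge p^{-c}/2$ with probability at least $(9/16)9^{-D}$. Applying Chebyshev's inequality to $H-H_D$, we obtain, for large $p$ and every $s$,

$$\Pr\{|\psi(G+\lambda s)|\ge p^{-c}/3\}\ge9^{-D}/2.\tag{11}$$

Both $\mathcal T_\rho\phi(Y)$ and $\kappa$ can be estimated by repeated runs of the test. Under either law, $|Y|^2\le6M$ except with probability $O(1/M)$. Thus polynomially many runs give $\psi(Y)$ to within $p^{-c}/24$, with failure probability $O(p^{-2})$. Accept when the estimate exceeds $p^{-c}/4$ in magnitude. By (10) and (11), this accepts $G$ with probability $O(p^{-2})$. It accepts $G+\lambda s$ with probability at least a positive constant that does not depend on $s$.

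Finally, given an instance $Y$ of the problem in (H), adjoin $p-1$ independent standard Gaussian tensors. Mix the $p$ tensors by an orthogonal matrix whose first column is constant and positive. The results are independent given $S$, and their amplitude is $0$ or $p^{k/4-1}/\sqrt p=\lambda$. Apply the preceding test to each, and accept if any is accepted. Both error probabilities tend to zero along the chosen values of $p$, contrary to (H). This proves the lemma.

*Proof of Theorem 2.* For $M^{-2}\le w\le1$, let $Z_w$ be the sum of the odd terms with $v>w$ and the even terms with $v\le w$. The tensor $A(w)=Z_w+\sqrt w\,G$ equals $A_0$ at $w=M^{-2}$ and $A_1$ at $w=1$. Let $F_w$ and $\kappa_w$ be the quantities of the lemma for the test

$$\phi_w(Y)=E\phi(Z_w+\sqrt w\,Y).$$

Increasing $w$ by $dw$ has three effects.

- The Gaussian variance is multiplied by $1+dw/w$. Differentiation of the normal density shows that this contributes $M\kappa_w\,dw/w$ to $E\phi(A(w))$.
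- For each even $l$, a term $a\sqrt{lw}\,S$ is inserted with probability $R|b_l|\,dw/w$.
- For each odd $l$, such a term is removed with probability $R|b_l|\,dw/w$.

Two or more Poisson points fall in the interval with probability $O(dw^2)$. The Gaussian component makes the expectations continuous in the amplitudes and in $w$. Since $b_l$ is positive exactly when $l$ is odd, and $M=Ra^2$, it follows that

$$\frac d{dw}E\phi(A(w))=\frac Rw\Bigl[a^2\kappa_w-\sum_{l=1}^mb_l\bigl(F_w(a\sqrt l)-F_w(0)\bigr)\Bigr].\tag{12}$$

The bracket is linear in the test. Hence the integral of (12) is $2R\ln M$ times the bracket for a single test, which draws $w$ with density $1/(2w\ln M)$ and runs $\phi_w$.

This density and the Poisson process can be sampled by rejection and thinning. Stopping the sampling after polynomially many steps changes acceptance probabilities by a negligible amount, uniformly in the input. We do this here and below. Part (a) of the lemma now bounds the left side of (8) by $2R(\ln M)p^{-m}$ plus a negligible term. Since $R\ln M=o(p^k)$ for $k\ge13$, Theorem 2 follows.

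We can now show that the exponents in (5) and (6) cannot be lowered.

**Theorem 3 (Lower bounds in polynomial time).** Assume (H), and let $c,\eta>0$. No feasible procedure that is accurate on $\Gamma_d$ has any one of the following properties.

(i) Its size is $O(d^c\epsilon^{-4+\eta})$.

(ii) It uses $O(d^c\epsilon^{-4+\eta})$ observations with $\sigma=0$.

(iii) It uses $O(d^c\epsilon^{-6+\eta})$ observations with $\sigma=1$.

In (i), any polynomial number of exact observations is permitted.

*Proof.* Suppose that such a procedure exists. In cases (ii) and (iii), we stop it with output zero if it would exceed its allowance of observations. We may assume $\eta\le1$. Fix an integer $k\ge4(c+23)/\eta$, and take $m=3k$, so that the bound in (8) is $M^{-2}$. Implied constants below may depend on $k$. Put

$$d=kp,\qquad V=M^{3/4}p^4,\qquad\epsilon=M^{-1/4}p^{-5}.$$

Then

$$\epsilon V=\sqrt M/p,\qquad d^c\epsilon^{-4+\eta}=O(M/p),\qquad d^c\epsilon^{-6+\eta}=O(V^2/p).\tag{13}$$

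Split $x\in B$ into blocks $x^{(1)},\dots,x^{(k)}$ of length $p$, and define

$$\Psi(x)=3^{k/2}x^{(1)}\otimes\cdots\otimes x^{(k)},\qquad g_A(x)=\langle A,\Psi(x)\rangle/V.$$

The $M$ coordinates of $\Psi$ are orthonormal in $L_2(\mu)$, and $|\Psi(x)|^2\le3^kM$ on $B$.

Consider the following test of a tensor $A$. Reject if $|A|>M$. Otherwise run the procedure on $g_A$, simulating the noise if $\sigma=1$, and truncate its output $\hat f$ to $[-1,1]$. Estimate $\|\hat f-g_A\|^2$ to within $\epsilon^2$ by sampling, and accept if the estimate is at most $10\epsilon^2$.

The integrand is polynomially bounded, so the estimate can be made in polynomial time with failure probability $o(1)$. Both tensors in (7) have $E|A|^2=O(M)$, so the initial rejection also has probability $o(1)$. We show that the test accepts $A_0$ with probability at least $3/4-o(1)$ and accepts $A_1$ with probability $o(1)$. This will contradict (8).

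*Step 1: $g_{A_0}$ is close to a member of $\Gamma_d$.* Let $\Lambda=\ln p$ and $\tau(t)=t\chi(t/\Lambda)$. Here $\chi$ is a fixed smooth function of compact support, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The Fourier measure of $\tau$ has total variation $O(\Lambda)$ and first absolute moment $O(1)$. For $s=u_1\otimes\cdots\otimes u_k$ with unit factors, put

$$h_s(x)=3^{k/2}\prod_{j=1}^k\tau(u_j\cdot x^{(j)}).$$

Multiplying the Fourier representations and using $|u_j|_1\le\sqrt p$ gives

$$h_s(0)=0,\qquad C_{h_s}=O(\sqrt p\,\Lambda^{k-1}).\tag{14}$$

Moreover $h_s(x)=\langle s,\Psi(x)\rangle$ unless $|u_j\cdot x^{(j)}|>\Lambda$ for some $j$. By Hoeffding's inequality this exceptional set has measure at most $2ke^{-\Lambda^2/2}$. Both functions are polynomially bounded, so $\|h_s-\langle s,\Psi\rangle\|$ is negligible, uniformly in $s$.

Write $A_0=\sum_i\alpha_is_i$, listing the odd Poisson terms and the $M$ coordinate terms of $G/M$. Then

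$$E\sum_i|\alpha_i|=O(Ra+1)=O(M^{3/4}p^3).$$

Define $f=V^{-1}\sum_i\alpha_ih_{s_i}$. By (14), $C_f$ is bounded by a random variable with mean $O(p^{-1/2}\Lambda^{k-1})$. Markov's inequality shows that, with probability $1-o(1)$,

$$f\in\Gamma_d\qquad\text{and}\qquad\|f-g_{A_0}\|\le\epsilon.\tag{15}$$

*Step 2: the procedure does not see the difference.* The coordinate terms of $f$ and $g_{A_0}$ agree throughout $B$. Say that a run *finds* the factor $u_j$ of a Poisson term if it chooses a point with $|u_j\cdot x^{(j)}|>\Lambda$. Couple the runs on $f$ and $g_{A_0}$ by using the same random draws. They coincide unless the run on $g_{A_0}$ finds a factor.

The odd terms have total intensity $O(R\ln M)$, which is at most $M$ for large $p$. Let $\alpha S$ be an independent term drawn from their normalized intensity. By the Mecke formula for Poisson processes, the expected number of factors found is at most

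$$M\sum_{j=1}^k\Pr\{\text{the run on }g_{A_0+\alpha S}\text{ finds factor }j\text{ of }S\}.\tag{16}$$

Each event here defines a test of $A_0$, which draws $\alpha$ and $S$ itself. By Theorem 2, replacing $A_0$ by $A_1$ changes its probability by at most $M^{-2}$. We claim that the resulting probability is negligible.

Fix $j$, and put $\lambda'=p^{(k-1)/4-2}$. For large $p$ we have $\alpha\le a\sqrt m\le\lambda'$. Define a test of a tensor $Y$ of order $k-1$ as follows. Draw $\alpha$ and a uniform unit vector $u$. With $\rho=\alpha/\lambda'$ and a fresh standard Gaussian tensor $G'$, put

$$Y'=\rho Y+\sqrt{1-\rho^2}\,G'.$$

Form a tensor of order $k$ whose contraction with $u$ in position $j$ is $Y'$, and whose component orthogonal to $u$ in that position is a fresh standard Gaussian. Add an independent copy of $Z_{\rm even}$, and call the result $A$. Run the procedure on $g_A$, and accept if it chooses a point with $|u\cdot x^{(j)}|>\Lambda$.

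If $Y$ has a spike of amplitude $\lambda'$, then $A$ has the law of $A_1+\alpha S$, with $u$ as factor $j$ of $S$. The acceptance probability is then the one in the claim.

If $Y$ is pure noise, then $A$ is independent of $u$. Since $|x^{(j)}|\le\sqrt p$, the spherical cap bound shows that each chosen point causes acceptance with probability at most $2e^{-\Lambda^2/2}$. There are only polynomially many points, so the acceptance probability is negligible. Part (b) of the lemma, at order $k-1$, proves the claim.

Thus (16) is $O(1/M)$, and the two runs coincide with probability $1-o(1)$. When $f\in\Gamma_d$, accuracy gives $\|\hat f-f\|\le2\epsilon$ with probability at least $3/4$. Truncation does not increase this error. Together with (15), this gives $\|\hat f-g_{A_0}\|\le3\epsilon$. So the test accepts $A_0$ with probability at least $3/4-o(1)$.

*Step 3: the test rejects $A_1$.* Except with probability $o(1)$, acceptance implies $\|\hat f-g_{A_1}\|\le4\epsilon$. Condition on $Z_{\rm even}$, and for a function $h$ put

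$$Y_h=V\int h\Psi\,d\mu-Z_{\rm even}.$$

Bessel's inequality gives

$$|G-Y_h|\le V\|g_{A_1}-h\|.\tag{17}$$

In case (i), the truncated outputs have an $\epsilon$-cover of cardinality $\exp(O(Mp^{-1}\log p))$, by (13). By (17), acceptance places $G$ within $5\sqrt M/p$ of $Y_h$ for some $h$ in this cover. Bounding the normal density by its maximum shows that each such ball has probability at most $(C/p)^M$, where $C$ is an absolute constant. The union of the balls has probability $o(1)$.

In cases (ii) and (iii), condition also on the internal randomness of the procedure and on its $N$ observations. Each point $x_i$ is determined by that randomness and the earlier observations. The conditional law of $G$ is therefore normal, with covariance $\Sigma\preceq I$.

In case (ii), $\Sigma$ is a projection of rank at least $M-N$. In case (iii),

$$\Sigma^{-1}=I+V^{-2}\sum_{i=1}^N\Psi(x_i)\Psi(x_i)^{\mathsf T},\qquad\operatorname{tr}\Sigma\ge\frac{M^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac M{1+3^kN/V^2}.$$

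By (13), $\operatorname{tr}\Sigma\ge M/2$ in both cases for large $p$.

Under the conditioning $Y_{\hat f}$ is fixed. The variable $|G-Y_{\hat f}|^2$ has mean at least $M/2$, and its variance is at most four times its mean. By Chebyshev's inequality it exceeds $M/4$ except with probability at most $32/M$. By (17), acceptance requires it to be at most $16M/p^2$.

In every case the test accepts $A_1$ with probability $o(1)$. This contradicts (8) and proves Theorem 3.

The maximum error is at least the $L_2$ error, so Theorem 3 also limits the efficient construction of the uniform approximations in [1]. Part (i) applies to one-hidden-layer networks of step units with unrestricted weights. By rounding the weights, it also applies to one-hidden-layer networks with a fixed, efficiently computable Lipschitz sigmoid and polynomially bounded weights. The networks in Theorem 1 are deep, and we have not determined whether the size $\epsilon^{-4}$ can be attained feasibly with one hidden layer.

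Under (H), then, the dimension-independent exponents attainable in polynomial time are exactly $1/4$ for the error in terms of size, $1/4$ for the error in terms of exact observations, and $1/3$ for the mean squared error in terms of noisy observations. They are the same for the variation class and for the spectral class.
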